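# Optimal Foraging and Learning Traps: Sharp Thresholds in the Sizes of Poor Patches

Claude

*Autonomous unpublished manuscript*

McNamara & Houston (1985) showed that a forager can learn the maximum reward rate by leaving each patch when intake falls to its average rate so far. We ask whether this learning can be defeated by patches that an optimal forager would never use. To their environment, with travel times bounded away from zero and infinity, we add one such type of patch. It has a fixed initial reward rate, initially linear depletion, and a random size $S$. If $P(S>x)$ is proportional to $x^{-a}$ for large $x$, the rule has a positive probability of settling on a suboptimal rate exactly when $a<0.5298\ldots$, the root of $a(2^{1+a}-1)=1$. For general distributions, $P(S>x)=O(x^{-3/5})$ guarantees learning, and the exponent $3/5$ cannot be lowered. The version of the rule with exponential forgetting fails with probability one whenever $E(S)=\infty$. A version which updates its average during each visit learns for every distribution of $S$.

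## Introduction

The marginal value theorem (Charnov, 1976) tells a forager to leave a patch when its intake falls to the maximum long term rate $\gamma^*$. McNamara & Houston (1985) replaced $\gamma^*$ by the rate achieved so far. One might fear that a low estimate would produce bad behaviour, which would keep the estimate low. They showed that this does not happen when there are finitely many patch types. They also found that variability slows learning. Can variability stop it altogether?

We consider variability in the size of patches that are too poor to be worth using. Their sizes have no effect on $\gamma^*$ or on optimal behaviour. A learner with a low estimate will use them, however, and may stay in a large one for a very long time. Heavy tails are natural here. Power laws are widely used to describe patch areas (Kéfi *et al.*, 2011; Imre *et al.*, 2012), and exponents below one, which give an infinite mean, are classical for islands (Mandelbrot, 1982).

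Earlier theory limits the time that a mistake can take. The theorem of McNamara (1985), as applied by McNamara & Houston, concerns patches that are exhausted in finite time. Work on learning in renewal systems assumes bounded durations (Boursier *et al.*, 2021), or second moments that are bounded whatever the learner does (Neely, 2013, 2021). Kilpatrick & El Hady (2026) study Bayesian learning of finitely many patch types. We know of no analysis of the rule in which a mistake can have infinite mean duration.

The closest precedent is the work of Lamberton *et al.* (2004), who found thresholds for the failure of a two-armed bandit algorithm. There, as in the "hot stove" effect of Denrell & March (2001), failure occurs because the learner stops trying the better option. Our forager goes on meeting and using every good type of patch. We show that it can be trapped nonetheless, and we determine how heavy the tail must be.

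## The Model Environment

Patches are of types $E_0,E_1,\ldots,E_k$, met with probabilities $p_0,\ldots,p_k>0$. Each type has a continuous, strictly decreasing function $r_i$ on $[0,\infty)$ which tends to zero. Types $E_1,\ldots,E_k$ are *ordinary*: the reward rate after time $t$ is $r_i(t)$. Type $E_0$ is *poor*. A poor patch has a random size $S\in(0,\infty)$ and reward rate $r_0(t/S)$, where

$$r_0(t)=c-t+O(t^2)\quad\text{as }t\to0.\tag{1}$$

Any finite negative initial slope can be reduced to $-1$ by changing the unit of size, so exponential depletion is included. Travel times satisfy $0<\tau_-\le\tau\le\tau_+<\infty$. Types, sizes and travel times form independent sequences of independent, identically distributed variables.

Let $\tau_n$ be the travel time after the $n$th patch, $T_n$ the time on that patch plus $\tau_n$, and $R_n$ the reward. Let $S_n$ be the size of the patch if it is poor, and zero otherwise. For $\gamma>0$ let $t_i(\gamma)$ be the first time at which $r_i\le\gamma$, and put $h_i(\gamma)=\int_0^\infty(r_i(t)-\gamma)^+dt$. Define

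$$\zeta_n(\gamma)=\begin{cases}h_i(\gamma)-\gamma\tau_n&\text{if patch }n\text{ has type }E_i,\ i\ge1,\\-\gamma\tau_n&\text{if patch }n\text{ is poor.}\end{cases}\tag{2}$$

The mean $m(\gamma)=E\zeta_n(\gamma)$ is continuous and strictly decreasing, with a unique zero $\gamma^*$. We assume throughout that $c<\gamma^*$. Then any behaviour satisfies

$$R_n-\gamma^*T_n\le\zeta_n(\gamma^*),\tag{3}$$

with equality if patches are left at rate $\gamma^*$. By the strong law, $\gamma^*$ is the maximum long term rate, whatever the distribution of $S$.

For example, suppose that $\tau=1$, half the patches give $2e^{-t}$, and half give $0.2e^{-t/S}$. Then $c=0.2$ and $\gamma^*\approx0.444$.

## The Learning Rule

Fix constants $R_0,T_0>0$ and put

$$X_n=T_0+\dots+T_n,\qquad Y_n=R_0+\dots+R_n,\qquad\gamma_n=Y_n/X_n.\tag{4}$$

The *original rule* of McNamara & Houston leaves patch $n$ as soon as its rate is at most $\gamma_{n-1}$. Hence

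$$\gamma_n-\gamma_{n-1}=\frac{\zeta_n(\gamma_{n-1})+S_nh_0(\gamma_{n-1})}{X_n}.\tag{5}$$

We also consider a *continuous rule*. This leaves as soon as the rate is at most the ratio of total reward to total time, with the present visit included. The use of a continuously updated memory goes back at least to Ollason (1980).

Define the *gap* and the *deficit* by

$$z_n=c-\gamma_n,\qquad V_n=cX_n-Y_n=z_nX_n.$$

We say that the animal is *trapped* on the event $\mathcal T=\{\gamma_n\to c\}$. Statements about what happens on an event ignore sets of probability zero. The letter $C$ denotes a finite constant, which may depend on the realization in statements about $\mathcal T$. All results hold for every choice of $R_0$ and $T_0$.

**Result 1.** *Under either rule, with probability one, $\gamma_n$ converges to $\gamma^*$ or to $c$. On $\mathcal T$,*

$$\sum_n1/X_n<\infty\qquad\text{and}\qquad V_n\to\infty.\tag{6}$$

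This is proved in Appendices 1 and 2. A trapped animal spends asymptotically all its time on poor patches. The next three sections ask whether $P(\mathcal T)>0$ under the original rule.

## The Effect of One Poor Patch

Suppose that the gap is $z\in(0,c)$. A poor patch of size $S$ holds the animal for time $S\theta(z)$ and adds $Sd(z)$ to the deficit, where by equation (1)

$$\theta(z)=t_0(c-z)=z+O(z^2),\qquad d(z)=\int_0^{\theta(z)}(c-r_0(t))\,dt=\tfrac12z^2+O(z^3).\tag{7}$$

We set both functions to zero for $z\le0$. When $z>0$, put $M=X/z=X^2/V$ and $u=S/M$. To leading order the visit acts by

$$X'=X(1+u),\qquad V'=V(1+u/2).\tag{8}$$

A prime on a state variable will denote its exact image under (8). For the actual process we write $u_n=S_n/M_{n-1}$.

For the rest of this section suppose that

$$P(S>x)=O(x^{-a}),\qquad0<a<1.\tag{9}$$

Integrating the tail gives

$$E\min(S/M,1)=O(M^{-a}).\tag{10}$$

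Ordinary patches need of order $V$ visits to repay the deficit. Under a power law, a poor patch large enough to double the deficit arrives after of order $M^a$ visits. This suggests studying $D=V/M^a$. Under (8),

$$\log(D'/D)=\psi(u),\qquad\psi(u)=(1+a)\log(1+u/2)-2a\log(1+u).\tag{11}$$

Note that $\psi\ge-2\log2$ and that its derivative satisfies $|\psi'(u)|\le C/(1+u)$.

Three properties connect the map (8) to the actual process. They are proved in Appendices 2, 3 and 4 respectively.

(a) On $\mathcal T$, $D_n\to\infty$.

(b) Suppose $a\ge1/2$. Then on $\mathcal T$, for all large $n$,

$$\log\frac{X_n}{X_{n-1}}=\log(1+u_n)+\epsilon_n,\qquad\log\frac{V_n}{V_{n-1}}\le\log(1+u_n/2)+\beta_n,\tag{12}$$

where the series $\sum\epsilon_n$ and $\sum\beta_n$ converge.

(c) Suppose that $S$ is unbounded. Let $L=D^{-s}\phi(M)$, where $s>0$ and $\log\phi$ is a bounded Lipschitz function of $\log M$. If there is $\kappa>0$ such that $E(L'/L)\le1-\kappa M^{-a}$ for all large $M$, then $P(\mathcal T)>0$.

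## Learning when Sizes Follow a Power Law

Let $a_c=0.5298\ldots$ be the positive root of $a(2^{1+a}-1)=1$.

**Result 2.** *Suppose that $P(S>x)=Ax^{-a}$ for all large $x$, where $A,a>0$. Under the original rule,*

$$P(\mathcal T)>0\iff a<a_c.$$

*If $a\ne a_c$, it is enough that $P(S>x)\sim Ax^{-a}$.*

The threshold does not depend on the quality of the ordinary patches, the frequency of poor ones, or the travel time.

The case $a\ge1$ follows from Result 3 below, so take $a<1$. Since $\int_0^\infty u^{-a}(y+u)^{-1}du=\pi y^{-a}/\sin\pi a$, we have

$$J(a):=\int_0^\infty\psi'(u)u^{-a}\,du=\frac{\pi}{\sin\pi a}\left[(1+a)2^{-a}-2a\right].\tag{13}$$

Thus $J(a)$ has the sign of $a_c-a$. The proof has two parts.

*Part 1. Trapping when $a<a_c$*

For $s>0$, dominated convergence gives

$$\begin{aligned}M^a\left[Ee^{-s\psi(S/M)}-1\right]&=-s\int_0^\infty\psi'(u)e^{-s\psi(u)}M^aP(S>Mu)\,du\\&\longrightarrow-sA\int_0^\infty\psi'(u)e^{-s\psi(u)}u^{-a}\,du\end{aligned}$$

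as $M\to\infty$. The last integral tends to $J(a)>0$ as $s\to0$. Property (c) therefore applies with $\phi=1$ and small $s$.

*Part 2. Learning when $a\ge a_c$*

Put

$$\Psi(M)=E\psi(S/M)=\int_0^\infty\psi'(u)P(S>Mu)\,du.$$

Then $M^a\Psi(M)\to AJ(a)$. If $a>a_c$, it follows that $\Psi(M)<0$ for large $M$. If $a=a_c$, the exact power law fails only on an interval $u\le C/M$, so $\Psi(M)=AJ(a_c)M^{-a}+O(1/M)=O(1/M)$. In both cases $\Psi(M)\le C/M$ for $M\ge1$.

On $\mathcal T$ we have $M_n\ge X_n$ eventually, so $\sum\Psi(M_n)^+<\infty$ by (6). Since $a_c>1/2$, properties (a) and (b) show that $\sum\psi(u_n)$ diverges to $+\infty$ on $\mathcal T$. Hence the martingale

$$\sum_{i\le n}\mathbf 1\{z_{i-1}>0,\ M_{i-1}\ge1\}\,\big[\psi(u_i)-p_0\Psi(M_{i-1})\big]$$

tends to $+\infty$ on $\mathcal T$.

The increments of this martingale are bounded below. If it is stopped on first falling below $-K$, it is bounded below and so has a finite limit. As $K$ is arbitrary, it tends to $+\infty$ with probability zero. Thus $P(\mathcal T)=0$.

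## Learning with General Sizes

One might expect every tail lighter than $x^{-a_c}$ to be safe. This is false.

**Result 3.** *Under the original rule the following hold.*

*(i) If $P(S>x)=O(x^{-3/5})$, then $P(\mathcal T)=0$.*

*(ii) Let $1/3<a<3/5$, and let $S$ take the values $1,\lambda,\lambda^2,\ldots$ with $P(S\ge\lambda^j)=\lambda^{-aj}$. If $\lambda$ is sufficiently large, then $P(\mathcal T)>0$.*

The distribution in (ii) is obtained from the law $P(S>x)=x^{-a}$ by rounding each size *down* to a power of $\lambda$. So the exponent in (i) is the best possible. Moreover, when $a_c\le a<3/5$, making the poor patches smaller can create a trap.

For the proof put $H=V^2/X$ and $\nu=(3a-1)/2$. Direct calculation from (8) gives

$$M+\tfrac32S\le M'\le M+2S,\qquad\frac{H'}H=\frac{(1+u/2)^2}{1+u},\qquad D^{3/2}=HM^{-\nu}.\tag{14}$$

The ratio $H'/H$ increases with $u$ and is at least $\max(1,u/4)$.

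*Part 1. Proof of (i)*

Take $a=3/5$, so that $\nu=2/5$. Let $\Sigma_n=S_1+\dots+S_n$ and $x_n=S_n/\Sigma_n$, with $x_n=0$ on ordinary patches. Work on $\mathcal T$. By (12) and (14),

$$M_n\ge\left(M_{n-1}+\tfrac32S_n\right)e^{2\epsilon_n-\beta_n}.$$

The series $\sum(2\epsilon_n-\beta_n)$ converges and $\Sigma_n\to\infty$. Iterating therefore gives $\liminf M_n/\Sigma_n\ge3/2$.

In particular $u_n\le v_n:=S_n/\Sigma_{n-1}$ for large $n$, and so

$$\frac{(1+u_n/2)^2}{1+u_n}\le\frac{(1+v_n/2)^2}{1+v_n}=\frac{\Sigma_n}{\Sigma_{n-1}}\left(1-\frac{x_n}2\right)^2.$$

Write $\Pi_n=\prod_{i\le n}(1-x_i/2)$. Using (12) again gives $H_n\le C\Sigma_n\Pi_n^2$, and hence

$$D_n^{3/2}\le C\,\Sigma_n^{3/5}\,\Pi_n^2.\tag{15}$$

The variables $\Sigma_n$ and $\Pi_n$ depend only on the sizes, so we now index them by poor patches alone. Given $\Sigma_j,S_{j+1},S_{j+2},\ldots$, the variable $x_j$ has mean $1/j$ by symmetry, while $x_{j+1},x_{j+2},\ldots$ are determined. Removing the factors in turn gives

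$$E\,\Pi_N=\prod_{j=1}^N\left(1-\frac1{2j}\right)\le N^{-1/2}.$$

By (10),

$$P(\Sigma_N>KN^{5/3})\le N\,E\min\left(\frac S{KN^{5/3}},1\right)=O(K^{-3/5}),$$

uniformly in $N$. Thus $\Sigma_N^{3/5}\Pi_N^2$ is bounded in probability, and tends to infinity with probability zero. By (15) and property (a), $P(\mathcal T)=0$.

*Part 2. Proof of (ii)*

Here $0<\nu<1-a$. Choose $\lambda$ so that $\lambda^{1-a}\ge2$ and $73\lambda^{a+\nu-1}\le1/2$. Define

$$\Phi_j(M)=\lambda^{\nu j}\left(16+M\lambda^{-j-a}\right),\qquad\Phi=\min_{j\in\mathbb Z}\Phi_j,\qquad L=\Phi(M)/H.$$

The function $\log\Phi$ is Lipschitz in $\log M$, and $\Phi(\lambda M)=\lambda^\nu\Phi(M)$. By (14), $L$ has the form required in (c), with $s=3/2$ and $\phi(M)=\Phi(M)M^{-\nu}$.

Let $j$ attain the minimum at $M$. Both terms of $\Phi_j(M)$ are at most $CM^\nu$, so $\lambda^j/M$ is bounded away from zero and infinity. For large $M$ we therefore have $j\ge0$, and $w:=P(S>\lambda^j)=\lambda^{-a(j+1)}$ is at least a positive multiple of $M^{-a}$.

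If $S\le\lambda^j$, then

$$L'\le\Phi_j(M+2S)/H\le L\left(1+\tfrac18S\lambda^{-j-a}\right).$$

Since $E(S;\,S\le\lambda^j)\le2\lambda^{(1-a)j}$, these sizes contribute at most $w/4$ to $E(L'/L-1)$.

If $S=\lambda^i$ with $i>j$, we use $H'\ge H\max(1,S/(4M))$ to obtain

$$L'\le\frac{\lambda^{\nu i}(18+M/S)}{H'}\le\frac{73\,\lambda^{(\nu-1)i}M}H\le73\,\lambda^{a+\nu-1}L\le\frac L2.$$

These sizes contribute at most $-w/2$. Hence $E(L'/L)\le1-w/4$, and (c) applies.

## Modifying the Rule

A trapped animal is held by the weight of its past, so forgetting might seem to be the remedy. For $\alpha>0$, the *forgetting rule* of McNamara & Houston is the original rule with

$$X_n=T_n+e^{-\alpha T_n}X_{n-1},\qquad Y_n=R_n+e^{-\alpha T_n}Y_{n-1}.$$

**Result 4.** *If $E(S)=\infty$, then for every $\alpha>0$ the forgetting rule satisfies, with probability one,*

$$\limsup_{n\to\infty}\frac{R_1+\dots+R_n}{T_1+\dots+T_n}\le c.$$

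To prove this, put $q=e^{-\alpha\tau_-}$, $B=\max_ih_i(c)$ and $W_n=Y_n-cX_n$. Since $R_n-cT_n\le B$, we have $W_n\le B+qW_{n-1}^+$, so $W_n$ has a deterministic upper bound. On a poor patch $W_n\le W_{n-1}^+-c\tau_-$. There is therefore a fixed $\ell$ such that any run of $\ell$ poor patches ends with $W\le-c\tau_-$.

Fix $K>\tau_-$, and suppose that patch $n$ follows such a run. Either $X_{n-1}\ge K$, or the gap is at least $c\tau_-/K$ and $T_n\ge S_n\theta(c\tau_-/K)$. Since $E(S)=\infty$, there is a constant $K_1$ such that $\min(X_{n-1}+T_n,K_1)$ has conditional mean at least $K$ in either case.

Such $n$ have limiting frequency $p_0^\ell$. The strong law for bounded martingale differences gives

$$\liminf\frac1n\sum_{i=1}^n(X_{i-1}+T_i)\ge Kp_0^\ell.$$

Also $\sum_{i<n}X_i\le(T_0+\dots+T_n)/(1-q)$. As $K$ is arbitrary, $(T_1+\dots+T_n)/n\to\infty$. Result 4 now follows from $\sum_{i=1}^n(R_i-cT_i)\le Bn$.

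Thus for power laws with $a_c\le a\le1$, the original rule learns with probability one, while the forgetting rule fails with probability one, however slowly it forgets. Updating during the visit, on the other hand, removes the trap.

**Result 5.** *Under the continuous rule, $\gamma_n\to\gamma^*$ with probability one for every distribution of $S$.*

The proof is in Appendix 5. Under (8) one patch can multiply the deficit by any amount. Under the continuous rule it can at most about double it.

## Discussion

The circularity identified by McNamara & Houston can become a real obstacle. A trapped animal sees everything needed to calculate $\gamma^*$, yet its estimate stays below $c$. Each long visit to a poor patch raises the estimate, but also makes it harder to move. The cause is that the threshold is held fixed during a visit, a detail which does not affect the limit when there are finitely many kinds of patch.

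Real patches are bounded, so suppose that a power law is capped at size $\Lambda$. The original rule then learns eventually, by Result 3(i), and the threshold $a_c$ governs how long this takes. The capped and uncapped histories agree until a patch larger than $\Lambda$ is used.

If $a\ge a_c$, the uncapped animal uses only finitely many poor patches, so its whole history is unchanged by any sufficiently large cap. If $a<a_c$, a patch larger than $\Lambda$ occurs among the first $\eta\Lambda^a$ with probability $O(\eta)$. For small fixed $\eta$ and all large $\Lambda$, the estimate after $\lfloor\eta\Lambda^a\rfloor$ patches is therefore still below $c$ with probability at least $P(\mathcal T)/2$.

Our exponents rely on a single poor type satisfying (1). We have not treated poor patches whose initial rates vary, or calculated the value of $P(\mathcal T)$. Even this simple case shows that features of an environment which play no part in the optimal policy can decide whether that policy is learnt.

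## APPENDIX 1

### The Two Possible Limits

We prove Result 1, apart from the statement about $V_n$. Fix a rational $b\in(0,\gamma^*)$. The partial sums of $\zeta_n(b)-m(b)$ are $O(n^{2/3})$ with probability one. Since $X_n$ increases and $X_n\ge n\tau_-$,

$$\sum n^{2/3}\left(\frac1{X_n}-\frac1{X_{n+1}}\right)\le\sum\frac{n^{2/3}-(n-1)^{2/3}}{X_n}<\infty.$$

Summation by parts then shows that

$$\sum_n\frac{\zeta_n(b)-m(b)}{X_n}\quad\text{converges.}\tag{A1.1}$$

Under either rule, for large $n$,

$$\gamma_{n-1}\le b\ \Longrightarrow\ \log\frac{\gamma_n}{\gamma_{n-1}}\ge\frac{\zeta_n(b)}{bX_n}-\frac C{n^2}.\tag{A1.2}$$

For the original rule this follows from (5), because $\zeta_n(\gamma)/\gamma$ is non-increasing.

Under the continuous rule the running ratio rises until departure and would fall afterwards. Its value at departure is thus at least $\gamma_{n-1}$. On an ordinary patch it is also at least the value given by a stay of $t_i(b)$, and so at least

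$$\gamma_{n-1}\left(1+\frac{h_i(b)}{b\,(X_n+t_i(b))}\right).$$

Travel then multiplies the ratio by $1-\tau_n/X_n$. This gives (A1.2).

Both rules always satisfy $\gamma_n\ge\gamma_{n-1}(1-\tau_n/X_n)$. Apply (A1.1) and (A1.2) to the stretch after the last index in $[j,n]$ at which the estimate exceeds $b$, or to all of $[j,n]$ if there is none. We obtain

$$\inf_{n\ge j}\gamma_n\ge(1-o(1))\min(\gamma_j,b)\qquad(j\to\infty).$$

Hence $\liminf\gamma_n$ is positive and at least $\min(\limsup\gamma_n,b)$. By (3), $\limsup\gamma_n\le\gamma^*$. Letting $b$ increase to $\gamma^*$ shows that $\gamma_n$ has a limit $\tilde\gamma\in(0,\gamma^*]$. The leaving thresholds have the same limit.

Suppose $\tilde\gamma<\gamma^*$. Taking $b>\tilde\gamma$ in (A1.1) and (A1.2) gives $\sum1/X_n<\infty$. By monotonicity, $n/X_n\to0$. Ordinary patches and travel take time $O(n)$, so poor patches take asymptotically all the time.

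This excludes $\tilde\gamma>c$, since poor patches would then eventually be left at once. If $\tilde\gamma=c-z<c$, the average rate within a poor patch tends to $c-d(z)/\theta(z)>\tilde\gamma$. Then $\gamma_n$ would tend to this larger value. Hence $\tilde\gamma=c$.

## APPENDIX 2

### Escape from a Small Deficit

Put $\mu=m(c)/2>0$ and $\xi_n=\zeta_n(c)-\mu$. The $\xi_n$ are independent, identically distributed and bounded. They have mean $\mu$ and are negative on poor patches.

By continuity we can choose $0<\delta<\min(1,c/2)$ with two properties. First, $d(z)\le z^2$ for $z\le\delta$. Second, if the threshold used on patch $n$ is $c-z$ with $|z|\le\delta$, then

$$V_n\le V_{n-1}+S_nd(z)-\xi_n.\tag{A2.1}$$

Let $\mathcal T_N$ be the part of $\mathcal T$ on which every threshold after the $N$th is within $\delta$ of $c$. These events exhaust $\mathcal T$. Let $\mathcal F_n$ denote the history up to arrival at patch $n+1$. By Lévy's zero-one law, $P(\mathcal T_N\mid\mathcal F_n)\to1$ on $\mathcal T_N$. So states in which this probability is bounded away from one occur only finitely often on $\mathcal T_N$. Below we take $n\ge N$.

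Let $G_n$ be the event that $\xi_{n+1}+\dots+\xi_{n+j}\ge\mu j/2$ for all $j\ge1$. It has a fixed positive probability, because $\xi_i-\mu/2$ has positive mean.

*Proof that $V_n\to\infty$.* Suppose $V_n\le K$, and put $\ell=\lceil2K/\mu\rceil$. With probability bounded away from zero, the next $\ell$ patches all have $\xi_i>\mu/2$, and $G_{n+\ell}$ occurs. These $\ell$ patches are ordinary.

On $\mathcal T_N$, (A2.1) then shows by induction that the deficit is non-positive from $n+\ell$ onwards. No more poor patches are used, so $X_j=O(j)$. This contradicts $\sum1/X_j<\infty$. Hence, under either rule, $V_n\le K$ only finitely often on $\mathcal T$.

*Proof of property (a).* Drop the suffix $n$ from the state. Suppose that $0<V\le KM^a$ and $M$ is large. Put $\ell=\lceil4V/\mu\rceil$, so that $\ell\le K_1M^a$ for a constant $K_1$. Consider the event that $G_n$ occurs and

$$S_{n+1}+\dots+S_{n+\ell}\le M/4.\tag{A2.2}$$

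We first bound its probability from below. For fixed $\eta>0$, (9) shows that $\ell$ independent sizes are all at most $\eta M$ with probability bounded away from zero. Given this, their sum has mean at most $\ell E\min(S,\eta M)\le CK_1\eta^{1-a}M$. For small $\eta$ this is at most $M/8$, so the sum is at most $M/4$ with conditional probability at least $1/2$. As $G_n$ depends only on types and travel times, the event has probability bounded away from zero.

On its intersection with $\mathcal T_N$ we claim that

$$V_{n+j}\le2V-\mu j/2\qquad(j\ge0).$$

Suppose that this holds for smaller $j$. Then all the intervening gaps are at most $2z$, and no poor patch after the $(n+\ell)$th has been used. By (A2.2) the terms $S_id(z_{i-1})$ in (A2.1) total at most $(M/4)(2z)^2=V$. This proves the claim.

Again $X_j=O(j)$, which is a contradiction. Since $M_n\to\infty$ on $\mathcal T$, we have $D_n\le K$ only finitely often there.

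## APPENDIX 3

### The Error Terms

Write $\bar u_n=\min(u_n,1)$. Suppose that $0<z_{n-1}\le\delta$ and $V_{n-1}$ is large, reducing $\delta$ if necessary. Ordinary patches and travel change $X$ and $V$ by bounded amounts. By (7),

$$\begin{aligned}\log(X_n/X_{n-1})&=\log(1+u_n)+O(z_{n-1}\bar u_n+1/X_{n-1}),\\\log(V_n/V_{n-1})&=\log(1+u_n/2)+O(z_{n-1}\bar u_n+1/V_{n-1}),\end{aligned}\tag{A3.1}$$

with deterministic constants that are uniform in $u_n$. Either $u_n=0$ or $\xi_n<0$, so (A2.1) also gives

$$\log(V_n/V_{n-1})\le\log(1+u_n/2)+Cz_{n-1}\bar u_n-\xi_n/V_{n-1}.\tag{A3.2}$$

Now work on $\mathcal T$. Summing (5), and using (A1.1) with $c<b<\gamma^*$, shows that $\sum S_nh_0(\gamma_{n-1})/X_n<\infty$. We have $h_0(c-z)=z\theta(z)-d(z)\sim z^2/2$, and eventually $X_n\le2X_{n-1}(1+u_n)$. Therefore $\sum z_{n-1}\bar u_n<\infty$. With (6) and (A3.1), this proves the statement about $\epsilon_n$ in (b).

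If $a\ge1/2$, property (a) gives $V_n^2\ge M_n^{2a}\ge X_n$ eventually. Thus $\sum V_n^{-2}<\infty$, ignoring finitely many terms. The martingale $\sum(\xi_n-\mu)/V_{n-1}$, taken over $n$ with $V_{n-1}\ge1$, therefore converges on $\mathcal T$. By (A3.2), property (b) holds with

$$\beta_n=Cz_{n-1}\bar u_n-(\xi_n-\mu)/V_{n-1}.$$

## APPENDIX 4

### A Criterion for Trapping

We prove (c) by the standard supermartingale method for transience (see Menshikov *et al.*, 2016). Consider the region

$$0<z\le z_*,\qquad D\ge D_*,\qquad X\ge X_*,$$

where $z_*\le\delta$ is small and $D_*,X_*$ are large. In it $M$ and $V$ are large, and $1/X\le1/V\le M^{-a}/D_*$.

The ratio $L'/L$ is bounded, because $\psi$ is bounded below and $\log\phi$ is bounded. By (A3.1), (10) and the Lipschitz condition, a step from the region satisfies

$$E(L_n/L_{n-1}\mid\mathcal F_{n-1})\le1-\left[p_0\kappa-C(z_*+1/D_*)\right]M_{n-1}^{-a}\le1.$$

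By (5), $z_n\le z_{n-1}-\zeta_n(c)/X_n$. On a poor patch $\zeta_n(c)<0$, and on an ordinary patch $X_n-X_{n-1}$ is bounded. Hence

$$E(z_n\mid\mathcal F_{n-1})\le z_{n-1}-m(c)/X_{n-1}+C/X_{n-1}^2\le z_{n-1}.$$

One step cannot make a large deficit non-positive. So $L_n$ and $z_n$, stopped on leaving the region, are positive supermartingales. From a state in the region, the probability of ever leaving it is therefore at most

$$z/z_*+C(D_*/D)^s.\tag{A4.1}$$

An animal that never leaves is trapped, by Result 1.

It remains to reach a state at which (A4.1) is less than one. A long enough run of poor patches makes $z>0$, since they give no reward while $\gamma\ge c$. From a gap $z>0$, the gap after a poor patch tends to $F(z)=d(z)/\theta(z)$ as its size tends to infinity. The function $F$ is continuous and $0<F(z)<z$, so finitely many large poor patches make $z<z_*/2$.

One more large patch keeps the gap below $z_*/2$ and makes $X$ and $D=V^{1-a}z^{2a}$ as large as we wish. Since $S$ is unbounded, this sequence of events has positive probability.

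## APPENDIX 5

### The Continuous Rule

We work on $\mathcal T$ and derive a contradiction. Sums that require a positive deficit start at a sufficiently large index.

A hat denotes a value at departure, so $\hat X_n=X_n-\tau_n$ and $\hat V_n=V_n-c\tau_n$. By (6), $\hat z_n/z_n\to1$. The threshold on patch $n$ is $\hat\gamma_n=c-\hat z_n$. Put $y_n=S_n\theta(\hat z_n)/\hat X_n\in[0,1]$.

*Growth of the deficit.* On a poor patch,

$$\hat V_n=V_{n-1}+\rho_ny_n\hat V_n,\qquad\rho_n=\frac{d(\hat z_n)}{\hat z_n\theta(\hat z_n)}\to\frac12.$$

By convexity $-\log(1-\rho y)\le-y\log(1-\rho)$. Since $\log2<0.7$, this and (A2.1) give, for all large $n$,

$$\log(V_n/V_{n-1})\le0.7y_n-\xi_n/V_{n-1}.$$

For $V$ above a fixed level, $E\exp[-(\xi_n-\mu/2)/V]\le1$. The product of the factors $\exp[-(\xi_i-\mu/2)/V_{i-1}]$, over $i$ with $V_{i-1}$ above that level, is a positive supermartingale. It is therefore bounded, and

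$$\log V_n\le C+0.7\sum_{i\le n}y_i-\frac\mu2\sum_{i\le n}\frac1{V_{i-1}}.\tag{A5.1}$$

*A bound for $y_n$.* We have

$$\gamma_i-\gamma_{i-1}=\frac{R_i-\hat\gamma_i(T_i-\tau_i)}{X_{i-1}}-\frac{\hat\gamma_i\tau_i}{X_i}\ge\frac{\zeta_i(c)}{X_i}$$

for large $i$, since $\hat\gamma_i<c$. Put $Z_j=-\inf_{n\ge j}\sum_{i=j+1}^n\zeta_i(c)$, which is finite because $m(c)>0$. Summation by parts gives

$$z_n\le z_j+Z_j/X_j=z_j(1+Z_j/V_j)\tag{A5.2}$$

for large $j$ and all $n>j$.

Choose $K$ so that $f=P(Z_j\le K)>0.9$. Call $j$ *marked* if patch $j$ is poor and $Z_j\le K$. Marking depends only on types and travel times. By the ergodic theorem, the number $N_n$ of marked indices below $n$ is asymptotic to $fp_0n$. For poor patches define

$$\tilde x_n=S_n\Big/\Big(S_n+\sum_{j<n,\ j\text{ marked}}S_j\Big),$$

and put $\tilde x_n=0$ otherwise.

Let $\eta>0$. By (6), (7) and (A5.2), $\theta(\hat z_n)\le(1+\eta)\theta(\hat z_j)$ for all sufficiently large marked $j$ and all $n>j$. The time $\hat X_n$ includes the stays $S_j\theta(\hat z_j)$, and the sum of the marked sizes diverges. Hence $y_n\le(1+o(1))\tilde x_n$.

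*Conclusion.* Condition on the types and travel times only. By symmetry, $E\tilde x_n=1/(N_n+1)$ on poor patches, so $\sum_{i\le n}E\tilde x_i\sim f^{-1}\log n$. The quantity

$$\liminf_{n\to\infty}\frac1{\log n}\sum_{i\le n}\tilde x_i$$

is unchanged if finitely many sizes are altered. It is therefore constant by Kolmogorov's zero-one law, and at most $1/f$ by Fatou's lemma.

It follows that on $\mathcal T$ there are infinitely many $n$ with $0.7\sum_{i\le n}y_i\le0.8\log n$. For these $n$, (A5.1) gives $V_i\le Cn^{0.8}$ for all $i\le n$. The last sum in (A5.1) is then at least a positive multiple of $n^{0.2}$. So $\log V_n\to-\infty$ along these $n$, contrary to (6). Thus $P(\mathcal T)=0$, and Result 5 follows from Result 1.
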